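# Convergence and optimality of GSURE for general-form Tikhonov regularization of mildly ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the Tikhonov parameter with GSURE when the penalty need not commute with the direct operator. We assume that the noise is Gaussian with known variance, that the penalty is positive definite, that the method is stable for exact data, and that the propagated noise obeys the power laws of a mildly ill-posed problem. Under these assumptions we give a necessary and sufficient condition for GSURE to converge uniformly in the discretization level. We also show that this convergence forces order optimality for every solution, without a source condition. The condition consists of stability on pure noise and a comparison of two matrix norms. The same two norms decide whether the error is asymptotically equal to the oracle risk. For a family of integration operators with degree of ill-posedness $\eta$ and the $H^1$ penalty, GSURE attains the oracle risk if $\eta<1$ and is not convergent if $\eta\ge1$.

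*Keywords:* Inverse problems, GSURE, general-form Tikhonov regularization, oracle inequality

## 1. Introduction

We consider a linear inverse problem $y=Af$, where $A$ is a compact injective operator between Hilbert spaces. After discretization the data are

$$y^\delta=Bf+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n), \tag{1}$$

where $B=B_n$ is invertible and $\sigma$ is known. The regularized solution $f_\alpha$ minimizes

$$\|Bx-y^\delta\|^2+\alpha\|Lx\|^2, \tag{2}$$

where $L=L_n$ is invertible. The choice $L=I$ gives standard Tikhonov regularization, and a discrete Sobolev norm gives Sobolev regularization [1, 2].

The Generalized Stein Unbiased Risk Estimator (GSURE) is an unbiased estimate of the reconstruction risk $\mathbb E\|f_\alpha-f\|^2$ [3, 4, 5]. Its minimizer is a natural choice of $\alpha$, and Eldar [4] proposed it for (2). Sixou [6] asked under which conditions this rule gives the best possible reconstruction, and how the answer depends on the ill-posedness. He derived rates for $L=I$, under a source condition, by minimizing an asymptotic expression for a weighted variant of the criterion.

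Unbiased estimation of the prediction risk is well understood [7, 8]. For the reconstruction risk, Cavalier et al. [9] proved sharp oracle inequalities for finite families of spectral filters and polynomially decaying singular values. Cavalier and Golubev [10] refined them for the spectral cut-off, and showed by simulation that the error at $f=0$ can be very large. Golubev [11] treated ordered filters with an enlarged penalty term, and noted that the fluctuations of the criterion grow like $\sqrt n$ for $L=I$. Lucka et al. [12] analysed the case $L=I$ and observed that the selected parameter is often far too small.

These results on the reconstruction risk use an orthonormal basis that diagonalizes both the estimator and the noise covariance. There is no such basis when $L^*L$ and $B^*B$ do not commute, which is usual for Sobolev penalties on a bounded domain.

In this work we answer the question of [6] for the random minimizer of GSURE and the functional (2), under the stability and power-law assumptions of Section 4. Write $f_\alpha=R_\alpha y^\delta$. The decisive quantity is the ratio

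$$\frac{\chi(\alpha)}{v(\alpha)}=\frac{\|(B^*)^{-1}R_\alpha B\|^2}{\|R_\alpha\|_F^2}.$$

- GSURE converges uniformly in the discretization if and only if this ratio is bounded and the rule is stable on pure noise. It is then order optimal for every solution. It attains the oracle risk with constant one exactly when the ratio also tends to zero with $\alpha$ (Theorem 6.1).
- If the ratio decays like a power and one further matrix norm is bounded, an oracle inequality with leading constant one holds uniformly in $n$ (Theorem 6.4). This covers sufficiently strong penalties in Hilbert scales, without commutation.
- The condition on the ratio holds automatically in the commuting case, but a boundary can destroy it. With the $H^1$ penalty and a fixed noise variance per sample, GSURE is inconsistent for numerical differentiation, for every $H^1$ solution that does not vanish at the right endpoint (Proposition 7.3).

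Section 2 collects the notation and some facts on Gaussian forms. Section 3 presents GSURE, and Section 4 gives the assumptions. The terms of the criterion are estimated in Section 5. The main theorems are proved in Section 6 and applied in Section 7.

## 2. Preliminaries

### 2.1. Regularized estimators

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B^{-*}=(B^*)^{-1}$. For $0\le\alpha\le\infty$ set

$$T=(B^*B)^{-1}L^*L,\qquad S_\alpha=(I+\alpha T)^{-1},\qquad R_\alpha=S_\alpha B^{-1},$$

with $S_\infty=0$. Then $f_\alpha=R_\alpha y^\delta$. The matrices $BTB^{-1}$ and $LTL^{-1}$ are symmetric and positive definite. Define

$$\beta_\alpha=(I-S_\alpha)f,\quad b(\alpha)=\|\beta_\alpha\|^2,\quad v(\alpha)=\|R_\alpha\|_F^2,\quad \chi(\alpha)=\|B^{-*}S_\alpha\|^2 .$$

The error $\mathrm{Err}(\alpha)=\|f_\alpha-f\|^2$ has mean $b(\alpha)+\sigma^2v(\alpha)$. The *oracle risk* is

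$$r=\min_{0\le\alpha\le\infty}\big(b(\alpha)+\sigma^2v(\alpha)\big),$$

and $\alpha^\circ$ denotes a minimizer. Since $\frac{d}{d\alpha}(\alpha S_\alpha)=S_\alpha^2$, we have

$$\alpha S_\alpha=\int_0^\alpha S_u^2\,du. \tag{3}$$

### 2.2. Gaussian linear and quadratic forms

We write $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$ for a random variable $Z$. We use three classical facts; see [13, Chapter 3] and [14, Chapter XVI].

**(G1)** If $Z$ is a polynomial of degree at most two in $\xi$, then $\|Z\|_m\le C_m\|Z\|_2$. If $Z$ is also centered, the Paley–Zygmund inequality gives $\mathbb P(Z\ge c\|Z\|_2)\ge c$ for an absolute constant $c>0$.

**(G2)** For a symmetric matrix $Q\neq0$, the variable $\xi^*Q\xi$ has variance $2\|Q\|_F^2$. After standardization, its distribution function differs from the standard normal one by at most $C\|Q\|/\|Q\|_F$ (Berry–Esseen).

**(G3)** If $\bar Y$ is the supremum of the absolute value of a centered Gaussian process, then $\mathbb P(\bar Y>x)\le C\exp(-cx^2/(\mathbb E\bar Y)^2)$.

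**Lemma 2.1.** *Let $Z(t)$, $0\le t\le t_0$, be polynomials of degree at most two in $\xi$ with $C^1$ coefficients, and suppose that $\|Z(t)\|_2+\|Z'(t)\|_2\le g(t)$. Put*

$$\Omega_Z(t)=|Z(0)|+\int_0^t(|Z|+|Z'|).$$

*Then $\sup_{[0,t]}|Z|\le\Omega_Z(t)$ and $\mathbb E\,\Omega_Z(t)\le g(0)+\int_0^tg$. If $g(t)\le Ce^{\mu t}$ and $\mu_1>\mu\ge0$, each moment of $\sup_te^{-\mu_1t}\Omega_Z(t)$ is bounded independently of $t_0$.*

*Proof.* The first two assertions are immediate. The last supremum is at most $|Z(0)|+\int_0^{t_0}e^{-\mu_1t}(|Z|+|Z'|)\,dt$. Apply Minkowski's inequality and (G1). ∎

## 3. The GSURE principle

Let $Q_\alpha$ be the symmetric part of $B^{-*}R_\alpha$. The criterion is

$$\mathrm{GSURE}(\alpha)=\|B^{-1}y^\delta-f_\alpha\|^2-\sigma^2\operatorname{tr}(B^*B)^{-1}+2\sigma^2\operatorname{tr}Q_\alpha .$$

For $L=I$ this is the criterion of [12] and of [6, Eq. (105)]. Let $\hat\alpha$ be its smallest minimizer on $[0,\infty]$, and write $\mathrm{Err}=\mathrm{Err}(\hat\alpha)$. Expanding the square gives

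$$\mathrm{GSURE}(\alpha)=\text{const}+\mathrm{Err}(\alpha)+2\sigma Y(\alpha)-\sigma^2X(\alpha), \tag{4}$$

where the random constant does not depend on $\alpha$, and

$$Y(\alpha)=\langle\xi,B^{-*}\beta_\alpha\rangle,\qquad X(\alpha)=2(\xi^*Q_\alpha\xi-\operatorname{tr}Q_\alpha).$$

We also set $N(\alpha)=\|R_\alpha\xi\|^2$, $U=X-N$ and $U_{\max}=\max_\alpha U(\alpha)$. For $f=0$ the parameter $\hat\alpha$ maximizes $U$. Note that $U_{\max}\ge U(\infty)=0$.

**Definition 3.1.** For a family $(B_n,L_n)$, GSURE is called

- *convergent* if $\mathrm{Err}\to0$ in probability along every sequence of triples $(n,\sigma,f)$ with $\sigma\to0$, $\|f\|\le1$ and $r\to0$;
- *order optimal* if $\mathrm{Err}/(r+\sigma^2)$ is bounded in probability, uniformly in $n$, $\sigma$ and $f\in\mathbb R^n$;
- *asymptotically exact* if $\mathrm{Err}/r\to1$ in probability along every sequence with $r/\sigma^2\to\infty$.

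Convergence thus means that GSURE recovers the solution whenever the best parameter does, however fine the discretization.

Multiplying $f$ and $\sigma$ by the same factor leaves $\hat\alpha$ unchanged. We therefore take $\sigma=1$ in Section 5 and in the proofs and lemmas of Section 6.

## 4. Regularization method and ill-posedness

### 4.1. Assumptions

Put $\alpha_n=\min(1/2,\,1/\|T\|)$. We assume that there are constants $K\ge1$ and $0\le p<\nu<2$, independent of $n$, such that:

**(A1)** $\|T^{-1}\|\le K$, and $\|S_\alpha\|\le K$ for all $\alpha\ge0$.

**(A2)** For $\alpha_n\le\alpha\le1$, we have $K^{-1}\alpha^{-\nu}\le v(\alpha)\le K\alpha^{-\nu}$ and $\|R_\alpha\|^2\le K\alpha^{-p}$.

The bound on $T^{-1}$ is a normalization, and the bound on $S_\alpha$ is stability for exact data. Assumption (A2) expresses mild ill-posedness: the variance grows like a power of $1/\alpha$ and is spread over a growing number of directions. Both assumptions are verified for the examples of Section 7.

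The constants $c,C>0$ may change from line to line and never depend on $n$, $\sigma$, $f$ or $\alpha$. The notation $\asymp$ denotes two-sided bounds with such constants. The letter $W$ denotes a nonnegative random variable, independent of the parameter $\alpha$, each of whose moments is bounded by such a constant. The letter $\Phi$ denotes a function of the matrix $T$ with $\|\Phi\|\le C$. Examples are $S_\alpha$, $I-S_\alpha=\alpha TS_\alpha$, $T^{-1}$ and $\alpha_nT$. All such matrices commute. The meanings of $W$ and $\Phi$ may also change from line to line.

### 4.2. A change of parameter

To treat the whole range $[0,\infty]$ at once, set

$$a=e^{-t}=\frac{\alpha+\alpha_n}{1+\alpha}\in[\alpha_n,1].$$

As $\alpha$ decreases from $\infty$ to $0$, the variable $t=t(\alpha)$ increases from $0$ to $t_n=\log(1/\alpha_n)$. We have $a\ge\alpha/2$ for $\alpha\le1$, and $a\ge1/2$ for $\alpha\ge1$. Primes and superscripts $(i)$ denote derivatives with respect to $t$. Define

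$$E=(1+\alpha)S_\alpha=S_\alpha+T^{-1}(I-S_\alpha),\qquad F=aTE=I-S_\alpha+\alpha_nTS_\alpha .$$

Both matrices are invertible and of the form $\Phi$.

**Lemma 4.1.**

(a) *Each of $E$, $E'$ and $S^{(i)}$, $0\le i\le3$, has the form $\theta S_a+S_a^2\Phi$ with a scalar $|\theta|\le C$. In particular, each has the form $S_a\Phi$.*

(b) *We have $F'=\Phi F$ and $S'=EF/(1-\alpha_n)=\Phi\,(I-S_a)$.*

(c) *We have $1+v(\alpha)\asymp e^{\nu t}$ for all $\alpha$, and $v(\alpha)\ge ce^{\nu t}$ for $\alpha\le1$.*

(d) *If $0\le u\le\alpha$ and $\alpha>0$, then $b(u)\le Cb(\alpha)$ and $\|F(u)f\|\le C(1+\alpha_n/\alpha)\,b(\alpha)^{1/2}$.*

*Proof.* Since $E+F=(I+aT)E$, we have $E=(E+F)S_a$ and $F=(E+F)(I-S_a)$. From $d\alpha/dt=-(1+\alpha)(\alpha+\alpha_n)/(1-\alpha_n)$ we obtain

$$S'=\frac{EF}{1-\alpha_n},\qquad E'=\frac{E(F-aE)}{1-\alpha_n},\qquad F'=-F+\frac{F(F-aE)}{1-\alpha_n}.$$

This proves (b). It also shows that each matrix in (a) equals $S_aP(E,F)$, where $P$ is a polynomial of bounded degree with bounded coefficients.

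If $\alpha\ge\alpha_n$, then $F=(1+\alpha_n/\alpha)(I-E/(1+\alpha))$, so that $P(E,F)=\theta I+E\Phi=\theta I+S_a\Phi$. If $\alpha<\alpha_n$, then $S_a^{-1}=I+aT$ has bounded norm, so that $P(E,F)=S_a\Phi$. This proves (a).

By (a), $v(\alpha)\le Cv(a)$. For $\alpha\le1$, the identity $S_a=[S_a+(\alpha/a)(I-S_a)]S_\alpha$ gives the reverse bound. Now (c) follows from (A2).

Finally, (d) follows from the identities

$$I-S_u=\Big[\frac u\alpha S_u+I-S_u\Big](I-S_\alpha),\qquad F(u)=\Big[\frac{u+\alpha_n}{\alpha}S_u+F(u)\Big](I-S_\alpha).\qquad∎$$

## 5. Estimates of the error and of GSURE

We estimate the three terms of (4) in turn. Put

$$\bar r(\alpha)=b(\alpha)+v(\alpha)+1,\qquad \bar r=\bar r(\alpha^\circ)=r+1 .$$

By Lemma 4.1(c), $e^{\nu t}\le C\bar r(\alpha)$. Let $w(t)=Ff/\|Ff\|$, with $w=0$ if $f=0$. The vector $\beta_\alpha$ is a nonnegative multiple of $Ff$, so $\beta_\alpha=b(\alpha)^{1/2}w$. Lemma 4.1(b) gives $\|w'\|\le C$.

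### 5.1. Estimation of the error

**Lemma 5.1.** *Let $0<\delta<(\nu-p)/(2\nu)$. Simultaneously for all $\alpha$,*

$$|\mathrm{Err}(\alpha)-b(\alpha)-v(\alpha)|\le W\,\bar r(\alpha)^{1-\delta}.$$

*Consequently $\bar r(\alpha)\le2\,\mathrm{Err}(\alpha)+W$ and $\mathrm{Err}(\alpha)\le2\bar r(\alpha)+W$.*

*Proof.* We have $\mathrm{Err}(\alpha)-b-v=(N-v)-2b^{1/2}\langle R_\alpha\xi,w\rangle$. By Lemma 4.1(a) and (A2), the process $N-v$ and its derivative have $L^2$ norms at most $C\|R_a\|\|R_a\|_F\le Ce^{(p+\nu)t/2}$. For $\langle R_\alpha\xi,w\rangle$ and its derivative, the bound is $Ce^{pt/2}$. Apply Lemma 2.1 with $\mu_1=\nu(1-\delta)$ and $\mu_1=\nu(1/2-\delta)$, respectively. The consequences follow from Young's inequality. ∎

### 5.2. Estimation of the linear term

**Lemma 5.2.** *Let $Z(t)=\langle\xi,B^{-*}Ew\rangle$ and $\Omega=\Omega_Z$. Then $\|Z\|_2+\|Z'\|_2\le C\chi(a)^{1/2}$, and for $0\le u<\alpha\le\infty$,*

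$$|Y(\alpha)-Y(u)|\le C\,b(\alpha)^{1/2}\,\Omega(t(u)).$$

*Proof.* The first bound follows from Lemma 4.1(a). Since $Y'=-\|Ff\|Z/(1-\alpha_n)$, Lemma 4.1(d) gives

$$|Y(\alpha)-Y(u)|\le C\Big(1+\frac{\alpha_n}\alpha\Big)b(\alpha)^{1/2}\int_{t(\alpha)}^{t(u)}|Z|\,dt .$$

This suffices if $\alpha\ge\alpha_n$. Otherwise the interval of integration has length at most $\alpha/\alpha_n$, and $|Z|\le\Omega(t(u))$ on it. ∎

### 5.3. Estimation of the quadratic term

**Lemma 5.3.** (a) *Let $0\le i\le3$, and let $|\cdot|$ be the operator norm or the Frobenius norm. Then*

$$|Q^{(i)}|\le C\big(|Q_a|+\chi(a)^{1/2}|R_a|\big), \tag{5}$$

$$\|Q^{(i)}\|_F\le C\|B^{-*}R_a\|_F . \tag{6}$$

(b) *Suppose that $\chi(\alpha)\le C\alpha^{-q}$ on $[\alpha_n,1]$ for some $q\ge0$, and that $\|Q_1\|_F\le C$. Then, on this interval,*

$$\|Q_\alpha\|_F\le C\alpha^{-(q+\nu)/2}\log(e/\alpha),\qquad \|Q_\alpha\|\le C\alpha^{-(q+p)/2}\log(e/\alpha).$$

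*If $q+\nu<2$, the hypothesis on $Q_1$ follows from the one on $\chi$.*

*Proof.* By Lemma 4.1(a), $Q^{(i)}$ is $\theta Q_a$ plus the symmetric part of $B^{-*}S_a\Phi R_a$. This gives (5). It is also the symmetric part of $B^{-*}R_a(B\Phi B^{-1})$. The matrix $B\Phi B^{-1}$ is symmetric, so its norm is the spectral radius of $\Phi$, which is at most $C$. This gives (6).

By (3), $\alpha Q_\alpha$ is the symmetric part of $\int_0^\alpha B^{-*}S_uR_u\,du$. For $0<u\le1$, Lemma 4.1(a) bounds the integrand by $Cu^{-\mu}$. Here $\mu=(q+\nu)/2$ for the Frobenius norm and $\mu=(q+p)/2$ for the operator norm. If $\mu<1$, integrate from $0$ to $\alpha$. If $\mu\ge1$, integrate from $\alpha$ to $1$ and use the bound on $Q_1$. ∎

## 6. Convergence and optimality

### 6.1. The characterization

We consider three conditions on the family $(B_n,L_n)$.

**(N)** For $f=0$ and $\sigma=1$, the variables $\mathrm{Err}$ are bounded in probability, uniformly in $n$.

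**(C)** The ratio $\chi(\alpha)/v(\alpha)$ is bounded, uniformly in $n$ and $\alpha\in[\alpha_n,1]$.

**(C₀)** For every $\varepsilon>0$ there is $\alpha_\varepsilon>0$ such that, for all $n$, $\chi(\alpha)\le\varepsilon v(\alpha)$ whenever $\alpha_n\le\alpha\le\alpha_\varepsilon$.

None of them involves the unknown solution. If $L^*L$ commutes with $B^*B$, then $S_\alpha$ is symmetric and $\chi(\alpha)=\|R_\alpha\|^2$. In that case (C) and (C₀) follow from (A2).

**Theorem 6.1.** *Under (A1) and (A2), the following statements are equivalent.*

1. *GSURE is convergent.*
2. *GSURE is order optimal.*
3. *Conditions (N) and (C) hold.*

*When they hold, GSURE is asymptotically exact if and only if (C₀) holds.*

The implication 2 ⇒ 1 is immediate. The others are proved in Sections 6.2 and 6.3. Both rely on the following bound for the criterion on pure noise.

**Lemma 6.2.** *Under (N), $U_{\max}=O_{\mathbb P}(1+\chi(1)^{1/2})$, uniformly in $n$.*

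*Proof.* Take $f=0$, and let

$$X_2(\alpha)=\frac d{d\alpha}(\alpha X)=2\big(\xi^*B^{-*}S_\alpha R_\alpha\xi-\operatorname{tr}B^{-*}S_\alpha R_\alpha\big).$$

Suppose that $0<\hat\alpha<\infty$. Then $dU/d\alpha=0$ at $\hat\alpha$, so at this point

$$U=\frac{d}{d\alpha}(\alpha U)=X_2-N-\alpha\frac{dN}{d\alpha}.$$

Since $\alpha\,dR_\alpha/d\alpha=-(I-S_\alpha)R_\alpha$, we have $|\alpha\,dN/d\alpha|\le CN$. Hence

$$U_{\max}\le X_2(\hat\alpha)+CN(\hat\alpha).$$

This also holds if $\hat\alpha\in\{0,\infty\}$, where $X=X_2$.

By (N) and Lemma 5.1, both $N(\hat\alpha)$ and $t(\hat\alpha)$ are bounded in probability. The identity $S_a=S_1(I+T)S_a$ gives $\chi(a)\le Ca^{-2}\chi(1)$. Therefore

$$\|X_2\|_2+\|X_2'\|_2\le C\chi(a)^{1/2}v(a)^{1/2}\le C\chi(1)^{1/2}e^{2t}.$$

Lemma 2.1 concludes the proof. ∎

### 6.2. Sufficiency of the conditions

Assume (N) and (C). The constants may now depend on the bounds in these conditions. By Lemma 6.2, $U_{\max}=O_{\mathbb P}(1)$.

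**Step 1: size of the quadratic term.** For each $\alpha$ we have $X(\alpha)\le U_{\max}+N(\alpha)=O_{\mathbb P}(1+v(\alpha))$. By (G1),

$$\|Q_\alpha\|_F\le C(1+v(\alpha)). \tag{7}$$

Thus Lemma 5.3(b) applies with $q=\nu$. Put $\kappa=(\nu-p)/4$. Using (5), we obtain

$$\|X^{(i)}\|_2+\|U^{(i)}\|_2\le Ce^{\nu t}\quad(0\le i\le3),\qquad \|Q_\alpha\|+\|R_\alpha\|^2\le Ce^{(\nu-\kappa)t}. \tag{8}$$

**Step 2: near ties are rare.** Let $\mathcal I\subset[1,t_n]$ be a closed interval of length at most one, with left endpoint $\tau$. We claim that

$$\mathbb P\Big(\big|\max_{t\in\mathcal I}U\big|\le\varepsilon e^{\nu\tau}\Big)\le C\varepsilon^{1/15}\qquad\text{for }e^{-\kappa\tau}\le\varepsilon\le1. \tag{9}$$

We may assume that $\varepsilon$ is small. Fix $t\in\mathcal I$, and write the standard deviation of $U(t)$ as $xe^{\nu\tau}$. By (G2) and (8), the event $|U(t)|\le2\varepsilon e^{\nu\tau}$ has probability at most $C\varepsilon/x$. Since $t\ge1$ implies $\alpha<1$, we have $\mathbb EU(t)=-v\le-ce^{\nu\tau}$. Chebyshev's inequality therefore bounds the same probability by $Cx^2$. The smaller of the two bounds is at most $C\varepsilon^{2/3}$.

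Choose a grid of $\mathcal I$ that contains its endpoints, has mesh at most $\varepsilon^{3/5}$, and has at most $C\varepsilon^{-3/5}$ points. At an interior maximum, $U'=0$. Hence the maxima of $U$ over $\mathcal I$ and over the grid differ by at most $\varepsilon^{6/5}\sup_{\mathcal I}|U''|$. By (8), Lemma 2.1 and Markov's inequality, this exceeds $\varepsilon e^{\nu\tau}$ with probability at most $C\varepsilon^{1/5}$. A union bound over the grid proves (9), since $2/3-3/5=1/15$.

**Step 3: large parameters.** Put $t^\circ=t(\alpha^\circ)$. If $\hat\alpha\ge\alpha^\circ$, then (4) and Lemma 5.2 give

$$\mathrm{Err}\le\mathrm{Err}(\alpha^\circ)+Cb(\hat\alpha)^{1/2}\Omega(t^\circ)+2\sup_{t\le t^\circ}|X| .$$

By Lemma 2.1, $\mathbb E\,\Omega(t^\circ)\le C\bar r^{1/2}$ and $\mathbb E\sup_{t\le t^\circ}|X|\le C\bar r$. With Lemma 5.1 this yields

$$\bar r(\hat\alpha)\le O_{\mathbb P}(\bar r)+O_{\mathbb P}(\bar r^{1/2})\,\bar r(\hat\alpha)^{1/2}.$$

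Hence $\bar r(\hat\alpha)=O_{\mathbb P}(\bar r)$ on the event $\hat\alpha\ge\alpha^\circ$.

**Step 4: small parameters.** If $\hat\alpha<\alpha^\circ$, then $b(\hat\alpha)\le C\bar r$ by Lemma 4.1(d), and it remains to bound $t(\hat\alpha)$. Define $\tau_0$ by $e^{\nu\tau_0}=C_1\bar r$, where the constant $C_1\ge1$ is large enough that $\tau_0\ge\max(t^\circ,1)$. For $j\ge1$, let

$$\mathcal I_j=[\tau_0+j,\tau_0+j+1]\cap[0,t_n].$$

We have $\mathrm{Err}(\alpha)-X=-U+b-2b^{1/2}\langle R_\alpha\xi,w\rangle$. Suppose that $t(\hat\alpha)\in\mathcal I_j$. Comparing (4) at $\hat\alpha$ and at $\alpha^\circ$ gives $-U(\hat\alpha)\le Z_j$, where

$$Z_j=\mathrm{Err}(\alpha^\circ)+|X(\alpha^\circ)|+C\bar r^{1/2}\sup_{t\in\mathcal I_j}\big(|\langle R_\alpha\xi,w\rangle|+\Omega(t)\big).$$

On this event we therefore have $-Z_j\le\max_{\mathcal I_j}U\le U_{\max}$. Lemma 2.1 gives $\mathbb EZ_j\le C\bar re^{\nu j/2}$.

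Apply (9) with $\varepsilon=e^{-\kappa j}$. Since $\kappa\le\nu/4$, the threshold $\varepsilon e^{\nu(\tau_0+j)}$ is at least $\bar re^{3\nu j/4}$. It follows that

$$\mathbb P\big(t(\hat\alpha)\ge\tau_0+j_0\big)\le\mathbb P\big(U_{\max}>e^{3\nu j_0/4}\big)+C\sum_{j\ge j_0}\big(e^{-\nu j/4}+e^{-\kappa j/15}\big).$$

The right side tends to zero as $j_0\to\infty$, uniformly in $n$ and $f$. Together with Step 3 this gives $\bar r(\hat\alpha)=O_{\mathbb P}(\bar r)$. By Lemma 5.1, GSURE is order optimal.

**Step 5: exactness.** We first show that $\alpha^\nu\|Q_\alpha\|_F\to0$ along every sequence with $\alpha_n\le\alpha\to0$. Otherwise, by (G2) and (8), along a subsequence $X(\alpha)$ is asymptotically normal with standard deviation at least $c\alpha^{-\nu}$. But Lemma 5.1 for $f=0$ gives $X(\alpha)\le U_{\max}+N(\alpha)\le C\alpha^{-\nu}$ with probability tending to one. This is a contradiction.

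Now assume (C₀). By (5), $\|X\|_2+\|X'\|_2=o(e^{\nu t})$ as $t\to\infty$, uniformly in $n$. Likewise $\chi(a)^{1/2}=o(e^{\nu t/2})$. Take a sequence with $r\to\infty$, and fix $M\ge2$. On the set $\{\alpha:\bar r(\alpha)\le Mr\}$ we have $e^{\nu t}\le CMr$. By Lemmas 2.1, 5.1 and 5.2, the three quantities

$$X(\alpha),\qquad Y(\alpha)-Y(\alpha^\circ),\qquad \mathrm{Err}(\alpha)-b(\alpha)-v(\alpha)$$

are $o_{\mathbb P}(r)$, uniformly on this set. If $\hat\alpha$ lies in the set, then (4) gives $b(\hat\alpha)+v(\hat\alpha)=r+o_{\mathbb P}(r)$, and so $\mathrm{Err}=r+o_{\mathbb P}(r)$. By Steps 3 and 4, the probability that $\hat\alpha$ lies outside the set is arbitrarily small for large $M$. Thus GSURE is asymptotically exact.

### 6.3. Necessity of the conditions

Suppose that (N) fails. Then there are indices $n_i$ with $\mathbb P(\mathrm{Err}>i^2)\ge c$ for $f=0$ and $\sigma=1$. Taking $\sigma=1/i$ shows that GSURE is not convergent. We may therefore assume (N).

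Put $\chi_2(\alpha)=\|B^{-*}S_\alpha^2\|^2$. For $u\le\alpha_n$ we have $S_u=S_{\alpha_n}\Phi$, and hence $\chi_2(u)\le C\chi_2(\alpha_n)$. By (3),

$$\chi(\alpha)^{1/2}\le\frac1\alpha\int_0^\alpha\chi_2(u)^{1/2}du .$$

Since $\nu<2$, it follows that for each $\alpha\in[\alpha_n,1]$ there is $\alpha_0\in[\alpha_n,\alpha]$ with

$$\alpha_0^\nu\chi_2(\alpha_0)\ge c\,\alpha^\nu\chi(\alpha). \tag{10}$$

The next lemma turns a large value of $\chi_2$ into a solution on which GSURE fails.

**Lemma 6.3.** *Suppose that $\chi(\alpha)\le\Lambda\alpha^{-\nu}$ on $[\alpha_n,1]$. Suppose also that $\chi_2(\alpha_0)\ge\gamma\Lambda\alpha_0^{-\nu}$ for some $\alpha_0$ in this interval and some $0<\gamma\le1$. For $M\ge1$, put*

$$\rho^2=M\alpha_0^{-\nu},\qquad\Delta=(M\Lambda)^{1/2}\alpha_0^{-\nu},\qquad\lambda=1+(M/\Lambda)^{1/2}.$$

*There is a vector $f$ with $\|f\|\le K^2\rho$ and $r\le C\rho^2M^{-1/2}$ such that*

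$$\mathbb P\Big(\mathrm{Err}>\frac{\varepsilon^2\rho^2}4\Big)\ge e^{-C\lambda^2/\gamma}-\mathbb P(U_{\max}>\Delta)-\frac C{\varepsilon^2\rho^2}. \tag{11}$$

*Here $C$ depends only on $K,p,\nu$, and $\varepsilon\in(0,1)$ depends only on $K,p,\nu,\gamma$.*

*Proof.* Take $f=\rho S_{\alpha_0}^2x$, where the unit vector $x$ attains the norm defining $\chi_2(\alpha_0)$. Then $Y(\infty)=\langle\xi,B^{-*}f\rangle$ is centered Gaussian with standard deviation at least $\gamma^{1/2}\Delta$. Moreover,

$$\frac{d\beta_\alpha}{d\alpha}=TS_\alpha^2f=\frac\rho{\alpha_0}S_{\alpha_0}S_\alpha^2(I-S_{\alpha_0})x .$$

Hence $b(\alpha)\le C\rho^2(\alpha/\alpha_0)^2$ and $\|dY/d\alpha\|_2\le C\Delta/\alpha_0$. The choice $\alpha=\alpha_0M^{-1/4}$ proves the bound on $r$.

Let $\bar Y=\sup\{|Y(\alpha)|:b(\alpha)\le\varepsilon^2\rho^2\}$ and $u=\varepsilon^{1/2}\alpha_0$. Since $Y$ vanishes at $\alpha=0$, we have $\mathbb E\sup_{\alpha\le u}|Y|\le C\varepsilon^{1/2}\Delta$. For $\alpha>u$ we use Lemma 5.2, together with $\mathbb E\,\Omega(t(u))\le C\Lambda^{1/2}u^{-\nu/2}$. This gives

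$$\mathbb E\bar Y\le C\varepsilon^{1/2}\Delta+C\varepsilon^{1-\nu/4}\Delta\le C\varepsilon^{1/2}\Delta .$$

By (G3), $\mathbb P(\bar Y>\lambda\Delta)\le Ce^{-c\lambda^2/\varepsilon}$.

Suppose that $\mathrm{Err}\le\varepsilon^2\rho^2/4$. By Lemma 5.1, outside an event of probability at most $C/(\varepsilon^2\rho^2)$ we then have $b(\hat\alpha)\le\varepsilon^2\rho^2$. It follows that $N(\hat\alpha)\le2\,\mathrm{Err}+2b(\hat\alpha)\le3\rho^2$. Comparing (4) at $\hat\alpha$ and at $\infty$, and using $X=U+N$, we obtain

$$-2Y(\infty)\le\|f\|^2+X(\hat\alpha)-2Y(\hat\alpha)\le C\rho^2+U_{\max}+2\bar Y .$$

Note that $\rho^2\le\lambda\Delta$. If also $U_{\max}\le\Delta$ and $\bar Y\le\lambda\Delta$, then $-Y(\infty)\le C\lambda\Delta$. This last inequality fails with probability at least $2e^{-C'\lambda^2/\gamma}$, for a suitable constant $C'$. Choose $\varepsilon$ so small that $Ce^{-c\lambda^2/\varepsilon}\le e^{-C'\lambda^2/\gamma}$ for all $\lambda\ge1$. Then (11) follows. ∎

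**Convergence implies (C).** Suppose that $\Lambda=\max_{[\alpha_n,1]}\alpha^\nu\chi(\alpha)$ tends to infinity along a subsequence. By (10), Lemma 6.3 applies with a fixed $\gamma$. Take $M=\Lambda$. Then $\lambda=2$ and $\Delta=\rho^2\ge\Lambda$. By Lemma 6.2, $U_{\max}=O_{\mathbb P}(\Lambda^{1/2})$, so the last two terms of (11) tend to zero.

Now divide $f$ and $\sigma$ by $K^2\rho$. We obtain $\|f\|\le1$, $\sigma\to0$ and $r\le C\Lambda^{-1/2}\to0$, whereas $\mathbb P(\mathrm{Err}\ge c)\ge c$ eventually. Hence GSURE is not convergent.

**Exactness implies (C₀).** Suppose that (N) and (C) hold but (C₀) fails. By (10), Lemma 6.3 applies with fixed $\Lambda$ and $\gamma$ along a sequence with $\alpha_0\to0$. Fix $M$ so large that $r\le\varepsilon^2\rho^2/8$. Since $\rho$ and $\Delta$ tend to infinity, (11) shows that

$$\mathrm{Err}>\varepsilon^2\rho^2/4\ge2r$$

with probability bounded away from zero. Order optimality then forces $r\to\infty$. Hence GSURE is not asymptotically exact. This completes the proof of Theorem 6.1. ∎

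### 6.4. An oracle inequality

When $\chi/v$ decays like a power, condition (N) reduces to a bound on a single matrix.

**Theorem 6.4.** *Assume (A1), (A2), and $\chi(\alpha)\le K\alpha^{-q}$ on $[\alpha_n,1]$, where $p\le q<\nu$. Then GSURE is convergent if and only if $\sup_n\|Q_1\|_F<\infty$. This condition holds automatically if $q+\nu<2$. When it holds, for each $0<\delta<(\nu-q)/(2\nu)$ and all $n$, $\sigma$ and $f$,*

$$\mathbb E\,\big|\|f_{\hat\alpha}-f\|^2-r\big|\le C\sigma^{2\delta}(r+\sigma^2)^{1-\delta}. \tag{12}$$

*Proof.* Necessity follows from Theorem 6.1 and (7). The assertion for $q+\nu<2$ is part of Lemma 5.3(b).

Suppose that $\|Q_1\|_F\le C$. Lemmas 2.1, 5.2 and 5.3 give, simultaneously for all $\alpha$,

$$|X(\alpha)|\le W\bar r(\alpha)^{1-\delta},\qquad\Omega(t(\alpha))\le W\bar r(\alpha)^{1/2-\delta}.$$

Since $\bar r\le\bar r(\alpha)$, it follows that $|Y(\alpha)-Y(\alpha^\circ)|\le W\bar r(\alpha)^{1-\delta}$. By (4) and Lemma 5.1,

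$$0\le\bar r(\hat\alpha)-\bar r\le W\bar r(\hat\alpha)^{1-\delta}.$$

Young's inequality gives $\bar r(\hat\alpha)\le2\bar r+W$. Using Lemma 5.1 again, and $\bar r\ge1$, we obtain $|\mathrm{Err}-r|\le W\bar r^{1-\delta}$. Take expectations and rescale. ∎

## 7. Discussion and examples

### 7.1. Regularization in Hilbert scales

For $n\ge1$, let $D=D_n$ be a symmetric positive definite matrix whose $k$-th smallest eigenvalue is $\asymp k$. Assume Natterer's link condition [2],

$$\|Bx\|\asymp\|D^{-\eta/2}x\|,$$

and take $L=D^s$. The squared singular values of $B$ are then $\asymp k^{-\eta}$, so $\eta$ is the degree of ill-posedness used in [6]. The matrices $B^*B$ and $D$ need not commute.

**Proposition 7.1.** *Let $\eta>0$, $s\ge0$ and $\eta+4s>1$. If $s>1/4$, then (12) holds for every $0<\delta<1/(2\eta+2)$. If $s\le1/4$, GSURE is not convergent.*

*Proof.* Put $p=\eta/(\eta+2s)$ and $\nu=(\eta+1)/(\eta+2s)$, so that $p<\nu<2$. Write $BD^{-s}=O\Gamma^{1/2}$ with $O$ orthogonal and $\Gamma$ positive definite. The eigenvalues of $\Gamma$ are $\lambda_k\asymp k^{-\eta-2s}$. As in [2], the Heinz inequality (operator monotonicity of $x^\theta$ for $0\le\theta\le1$) gives

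$$\|\Gamma^{\theta/2}x\|\asymp\|D^{-\theta(\eta/2+s)}x\|,\qquad|\theta|\le1 .$$

Let $V=D^{-s}\Gamma^{-(1-p)/2}$. The choice $\theta=1-p$ gives $\|Vx\|\asymp\|x\|$. Since $\|B^{-*}x\|\asymp\|D^{\eta/2}x\|$, the choice $\theta=1-2p$ gives $\|B^{-*}Vx\|\asymp\|\Gamma^{-p/2}x\|$. With $H_\alpha=\Gamma(\Gamma+\alpha)^{-1}$ we have

$$T=V\Gamma^{-1}V^{-1},\qquad S_\alpha=VH_\alpha V^{-1},\qquad R_\alpha=V\Gamma^{-p/2}H_\alpha O^* .$$

This proves (A1), $\alpha_n\asymp\lambda_n$, and $\chi(\alpha)\asymp\|R_\alpha\|^2\le C\alpha^{-p}$. On $[\alpha_n,1]$ we also obtain

$$v(\alpha)\asymp\sum_{k\le n}k^\eta\Big(\frac{\lambda_k}{\lambda_k+\alpha}\Big)^2\asymp\alpha^{-\nu}. \tag{13}$$

Finally, $\|Q_1\|_F^2\le C\|\Gamma^{-p}H_1\|_F^2\asymp\sum_{k\le n}k^{-4s}$. In an orthonormal eigenbasis $(u_k)$ of $O\Gamma O^*$, the diagonal entries of $Q_1$ are $\lambda_k(1+\lambda_k)^{-1}\|B^{-1}u_k\|^2\asymp k^{-2s}$. Hence $\|Q_1\|_F^2\asymp\sum_{k\le n}k^{-4s}$. Apply Theorem 6.4 with $q=p$. ∎

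Up to an arbitrarily small loss, the exponent in (12) is the one obtained in [10] for the spectral cut-off. The failure at $s=0$ corresponds to the $\sqrt n$ fluctuation noted in [11].

### 7.2. A critical degree of ill-posedness caused by the boundary

Let $(Jx)_i=n^{-1}\sum_{j\le i}x_j$ be the discrete integration operator. For $\eta>0$, take

$$B=(J^*J)^{\eta/4},\qquad\|Lx\|^2=\|x\|^2+n^2\sum_{i<n}(x_{i+1}-x_i)^2. \tag{14}$$

The penalty is the discrete $H^1$ norm, and the degree of ill-posedness is $\eta$. The law of $\mathrm{Err}$ depends on $B$ only through $B^*B$. Thus $\eta=2$ is equivalent to $B=J$, which is numerical differentiation.

**Theorem 7.2.** *For the family (14), inequality (12) holds for every $0<\delta<1/(2\eta+2)$ if $\eta<1$. If $\eta\ge1$, GSURE is not convergent.*

*Proof.* Put $\ell(x)=\sqrt n\,x_n$ and $\mathbf 1=n^{-1/2}(1,\dots,1)$. We have

$$\|J^{-*}x\|^2=n^2\sum_{i<n}(x_{i+1}-x_i)^2+n\,\ell(x)^2,\qquad\ell(x)^2\le3\|x\|\|Lx\|. \tag{15}$$

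The inequality follows by summing $x_n^2\le x_i^2+2\|x\|\|Lx\|/n$ over $i$.

Let $\vartheta_j=(2j-1)\pi/(4n+2)$. The matrix $(J^*J)^{-1}$ has eigenvalues $4n^2\sin^2\vartheta_j\asymp j^2$, with unit eigenvectors $\varphi_j$ proportional to $(\cos((2i-1)\vartheta_j))_{i\le n}$. Summing the cosines gives

$$\langle\mathbf 1,\varphi_j\rangle^2=\frac{\cot^2\vartheta_j}{n(2n+1)}.$$

This is at most $Cj^{-2}$, and it is at least $cj^{-2}$ for $j\le n/2$.

For real $k\ge1$, let $\Pi_k$ be the orthogonal projector onto the span of the $\varphi_j$ with $j\le k$. The vector $x-\ell(x)\mathbf 1$ has last coordinate zero, so (15) gives

$$\|(I-\Pi_k)(x-\ell(x)\mathbf 1)\|\le Ck^{-1}\|Lx\|. \tag{16}$$

Consequently,

$$\|(I-\Pi_k)x\|^2\le C\big(k^{-2}\|Lx\|^2+k^{-1}\|x\|\|Lx\|\big). \tag{17}$$

Set $\alpha=k^{-\eta-2}$. Add the bound $\|\Pi_kx\|^2\le Ck^\eta\|Bx\|^2$ to (17) and absorb the mixed term. This yields

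$$\|x\|^2\le Ck^\eta\big(\|Bx\|^2+\alpha\|Lx\|^2\big). \tag{18}$$

*Verification of (A1).* We have $\|T^{-1}\|\le\|B\|^2\le C$. The vector $x=S_\alpha f$ minimizes $\|B(x-f)\|^2+\alpha\|Lx\|^2$. Comparison with $\Pi_kf$ gives

$$\|B(x-f)\|^2+\alpha\|Lx\|^2\le Ck^{-\eta}\|f\|^2. \tag{19}$$

Applying (18) to $x-\Pi_kf$ shows that $\|S_\alpha\|\le C$ for $\alpha\le1$. For $\alpha\ge1$, comparison with $0$ gives $\|x\|\le\|Lx\|\le\|Bf\|$. For later use, comparison with $f$ and (18) give

$$\|LS_\alpha f\|\le\|Lf\|,\qquad\|(I-S_\alpha)f\|\le Ck^{-1}\|Lf\|. \tag{20}$$

*Verification of (A2).* Put $p=\eta/(\eta+2)$ and $\nu=(\eta+1)/(\eta+2)$. For $x=R_\alpha y$ we have $\|Bx\|^2+\alpha\|Lx\|^2\le\|y\|^2$. Hence (18) gives $\|R_\alpha\|^2\le C\alpha^{-p}$.

The matrix $L^*L$ is $I+(J^*J)^{-1}$ minus a positive semidefinite matrix of rank one. By interlacing and the bound on $T^{-1}$, the eigenvalues of $T^{-1}$ are $\lambda_j\asymp j^{-\eta-2}$. Also $\|T\|\le\|B^{-1}\|^2\|L\|^2\le Cn^{\eta+2}$, so $\alpha_n\asymp n^{-\eta-2}$.

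Choose eigenvectors $\psi_j$ of $T$ such that the vectors $B\psi_j$ are orthonormal. Take $k=j$. Inequality (18) gives $\|\psi_j\|^2\le Cj^\eta$. For $f=\psi_j$, the left side of (19) equals $\alpha/(\lambda_j+\alpha)\ge c$, which gives the reverse bound. Thus $v$ satisfies (13) with $s=1$.

*The case $\eta<1$.* Summation by parts gives

$$\|B^{-*}x\|^2\asymp\|x\|^2+\sum_{j\ge1}j^{\eta-1}\|(I-\Pi_j)x\|^2. \tag{21}$$

Let $x=S_\alpha f$ with $\|f\|=1$. By (19), $\|Lx\|\le Ck$, so (17) and (A1) give $\|(I-\Pi_j)x\|^2\le C\min(1,k/j)$. Hence $\chi(\alpha)\le Ck^\eta=C\alpha^{-p}$. Since $p+\nu<2$, Theorem 6.4 applies with $q=p$.

*The case $\eta\ge1$.* Take $x=S_\alpha\mathbf 1$. By (15) and (20), $\|Lx\|\le1$ and $|\ell(x)-1|^2\le C/k$. Fix $k$, independently of $n$, so that $\ell(x)\ge1/2$. By (16), there is a fixed $j_0$ such that $\|(I-\Pi_j)x\|^2\ge c/j$ for $j_0\le j\le n/4$. Then (21) gives

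$$\chi(\alpha)\ge c\sum_{j_0\le j\le n/4}j^{\eta-2}\longrightarrow\infty,$$

while $v(\alpha)$ stays bounded. Condition (C) fails, and Theorem 6.1 applies. ∎

If the single term $n\ell(x)^2$ is added to the penalty, Proposition 7.1 applies with $s=1$, and GSURE is asymptotically exact for every $\eta$. A change of rank one in the penalty therefore separates optimality from non-convergence.

Risk estimates have long been used to tune numerical differentiation [15]. For GSURE, the failure occurs already for a fixed solution in the usual sampling model.

**Proposition 7.3.** *Let $g\in H^1(0,1)$ with $g(1)\ne0$, and fix $\sigma_0>0$. Take $B=J$, the penalty in (14), $f_i=n^{-1/2}g(i/n)$ and $\sigma=\sigma_0n^{-1/2}$. This corresponds to $n$ samples of the discrete integral of $g$, each with noise variance $\sigma_0^2$. Then $r\to0$, but $\liminf_n\mathbb P(\mathrm{Err}\ge c)>0$ for some $c>0$.*

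*Proof.* Here the constants may depend on $g$ and $\sigma_0$. We have $\|Lf\|\le C$, $\ell(f)=g(1)$ and $\|f\|\to\|g\|_{L^2}>0$. By (20), $r\le C(k^{-2}+\sigma^2k^3)$, which tends to zero for $k=n^{1/5}$.

Fix a small $\varepsilon>0$, and let $\mathcal W=\{\alpha:b(\alpha)+\sigma^2(v(\alpha)+1)\le\varepsilon^2\}$. From now on put $k=a^{-1/4}$. On $\mathcal W$ we have $\sigma^2k^3\le C\varepsilon^2$, and in particular $k\le Cn^{1/3}$. By (15),

$$\|B^{-*}R_a\|_F^2\le\|LR_a\|_F^2+3n\|R_a\|\|LR_a\|\le C(k^5+nk^3)\le Cnk^3 .$$

Here we used $\|LR_a\|_F^2=\sum_j\lambda_j(\lambda_j+a)^{-2}$ and $\|LR_a\|\le k^2$. By (6) and Lemma 2.1, $\mathbb E\sup_{\mathcal W}\sigma^2|X|\le C\varepsilon$.

Since $f=(I+\alpha^{-1}T^{-1})\beta_\alpha$, we have $\alpha\le C\varepsilon$ on $\mathcal W$ for large $n$. Lemma 4.1(b) and (20) give $\|\beta'\|\le C/k$ for every $t$. Since $LTL^{-1}$ is symmetric, we also have $\|L\beta'\|\le C$. Using (15) and $k\le Cn$, we obtain $\|B^{-*}\beta'\|^2\le Cn/k$. Integration from $\alpha=0$ gives

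$$\mathbb E\sup_{\mathcal W}\sigma|Y|\le C(\varepsilon+\alpha_n)^{1/8}.$$

If $\hat\alpha\in\mathcal W$, comparison of (4) at $\hat\alpha$ and at $\infty$ gives

$$-2\sigma Y(\infty)\le\|f\|^2+\sup_{\mathcal W}\big(\sigma^2|X|+2\sigma|Y|\big).$$

By (15), $\sigma Y(\infty)$ is centered Gaussian with standard deviation at least $\sigma_0|g(1)|$. The left side therefore exceeds $\|f\|^2+1$ with probability at least some $c_0>0$, independent of $\varepsilon$. For small $\varepsilon$ and large $n$, the supremum exceeds $1$ with probability less than $c_0/2$. Hence $\mathbb P(\hat\alpha\notin\mathcal W)\ge c_0/2$. On that event, Lemma 5.1 gives $2\,\mathrm{Err}\ge\varepsilon^2-\sigma^2W$, and $\sigma^2W\to0$ in probability. ∎

### 7.3. A test on pure noise is not sufficient

The last example shows that (N) does not imply (C), and that order optimality does not imply exactness.

Let $\eta>0$, $1\le\gamma<2$, $n\ge2$ and $m=\lfloor n^{\eta/(\eta+\gamma)}\rfloor$. With $(e_k)$ the canonical basis, set

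$$V=I+e_me_n^*,\qquad B^{-1}=V\operatorname{diag}(k^{\eta/2}),\qquad L=\operatorname{diag}(k^{1+\eta/2})\,B .$$

Then $S_\alpha=V\operatorname{diag}(h_k)V^{-1}$, where $h_k=(1+\alpha k^{\eta+2})^{-1}$. Since $\|V^{\pm1}\|\le2$, assumptions (A1) and (A2) hold with $p=\eta/(\eta+2)$ and $\nu=(\eta+1)/(\eta+2)$.

The only nonzero off-diagonal entries of $V^*V$ are at $(m,n)$ and $(n,m)$. On $[\alpha_n,1]$ this gives

$$\chi(\alpha)\asymp\alpha^{-p}+m^{\eta+\gamma}h_m^2,\qquad\|B^{-*}R_\alpha\|_F^2\le C\sum_kk^{2\eta}h_k^2+Cm^{2\eta+\gamma}h_m^2\le C\alpha^{-2\mu},$$

where $\mu=(\eta+\gamma/2)/(\eta+2)<\nu$.

By (6) and Lemma 2.1, $|X|\le We^{\mu_1t}$ for some $\mu_1<\nu$. For $f=0$ we have $N(\hat\alpha)\le X(\hat\alpha)$, while Lemma 5.1 gives $N\ge ce^{\nu t}-W$. Hence $t(\hat\alpha)$ is bounded in probability, and (N) holds.

On the other hand, $\max_{[\alpha_n,1]}\chi/v\asymp m^{\gamma-1}$, and this order is attained at $\alpha=m^{-\eta-2}\to0$. By Theorem 6.1, GSURE is order optimal but not asymptotically exact for $\gamma=1$. For $1<\gamma<2$ it is stable on pure noise and yet not convergent.

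## 8. Conclusion

For mildly ill-posed problems satisfying (A1) and (A2), we have characterized the convergence of general-form Tikhonov regularization with a parameter chosen by GSURE. Convergence uniform in the discretization is equivalent to order optimality, whatever the smoothness of the solution. Given stability on pure noise, the ratio $\chi/v$ determines whether the rule is asymptotically exact, only order optimal, or not convergent. All three cases occur.

This ratio imposes no restriction for spectral filters, but it is decisive for a Sobolev penalty on an interval, where it produces the critical degree of ill-posedness $\eta=1$ for the family (14). Non-Gaussian noise, an unknown noise level, penalties with a null space and non-quadratic penalties are not covered.
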